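# Weighted $l_1$ SimNets: A Superlinear Rule of Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many times a two-class SimNet with $n$ templates can change its decision as the input moves along a straight line. With linear or $l_2$ similarity, weighted or not, the answer is at most $2n-2$. We show that weighted $l_1$ similarity behaves differently: (i) on the real line the decision can change $(1-o(1))\,n\ln n/\ln\ln n$ times, even with all weights arbitrarily close to one, (ii) it never changes more than $O(n\log n)$ times, and (iii) in dimension $d$, both bounds are multiplied by $\Theta(d)$. In particular, the maximal number of sign changes of a combination of $n$ Laplace kernels with different centers and widths is $n(\log n)^{1+o(1)}$, although such a combination has only $3n$ parameters. The lower bound also holds for networks with one hidden layer of $n$ logistic, tanh or softplus units.

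## 1 Introduction

SimNets, introduced by Cohen and Shashua [1] and developed in [2], replace the inner products of a convolutional network by weighted similarities to templates, and combine them through a soft maximum called MEX. The weights are central to the architecture. The analysis in [1] examines their effect on the shapes of decision regions, and on that basis anticipates that weighted $l_1$ similarity is more expressive than linear similarity. It does not quantify the advantage.

A simple way to do so is to count decision changes along a line. For scalar inputs this essentially counts the components of the decision regions (cf. [3]), and in general it is a standard tool for separating architectures (cf. [4]).

Three observations suggest that for a SimNet with one hidden layer, the count should be linear in the number $n$ of templates. First, the number of parameters is linear in $n$. Second, classical rules of signs give the bound $n-1$ for exponentials [5], and for translates of a single Gaussian or Laplace kernel [6]. Third, Kalai, Moitra and Valiant [7] proved that giving each Gaussian its own width only raises the bound to $2n-2$, a fact that remains a basic tool in the theory of mixtures (see for example [8]).

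We have not found the corresponding question for Laplace kernels of different widths in the literature. Applying the rule of signs between consecutive centers gives $O(n^2)$. The linear zero counts of spline theory [9] allow only a few derivatives to jump at each knot, whereas here all odd derivatives jump. For a superlinear lower bound, the closest known mechanism is the envelope of $n$ segments, which can have $\Theta(n\alpha(n))$ pieces, with $\alpha$ the inverse Ackermann function [10, 11].

In this paper we determine the count up to a factor of $\log\log n$. Let $S_d(n)$ be its maximum over weighted $l_1$ networks on $\mathbb R^d$. There are absolute constants $c,C>0$ such that for all $d$ and all large $n$:

$$c\,\frac{nd\log n}{\log\log n}\;\le\;S_d(n)\;\le\;C\,nd\log n \tag{1}$$

The next section fixes the setting. We then present the two bounds and some extensions. Proofs are given in the appendices.

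## 2 Sign changes of a SimNet

The two-class SimNet MLP of [1] has templates $\mathbf z_l\in\mathbb R^d$, weights $\mathbf u_l\in\mathbb R_+^d$, offsets $b_{rl}\in\mathbb R$, and outputs:

$$h_r(\mathbf x)=\frac1\xi\ln\Big(\frac1n\sum_{l=1}^n\exp\big\{\xi\,(\mathbf u_l^\top\phi(\mathbf x,\mathbf z_l)+b_{rl})\big\}\Big),\qquad r=1,2$$

The similarity is either linear, $\phi(\mathbf x,\mathbf z)_i=x_iz_i$, or $l_p$, $\phi(\mathbf x,\mathbf z)_i=-|x_i-z_i|^p$. Unless stated otherwise, $0<\xi<\infty$ is fixed. The sign of $h_1-h_2$ is then the sign of:

$$f(\mathbf x)=\sum_{l=1}^n a_l\exp\big\{\xi\,\mathbf u_l^\top\phi(\mathbf x,\mathbf z_l)\big\} \tag{2}$$

where the coefficients $a_l=e^{\xi b_{1l}}-e^{\xi b_{2l}}$ are arbitrary real numbers.

For a function $g$ on a set $I\subset\mathbb R$, let $\mathrm{sc}(g,I)$ be the largest $s$ for which there are points $t_0<\dots<t_s$ in $I$ with $g(t_{i-1})g(t_i)<0$ for all $i$. It is zero if $g$ does not take both signs. We call such points *witnesses*. They remain witnesses under any small enough change of the values $g(t_i)$, a fact we will use repeatedly. Formally, $S_d(n)$ is the maximum of $\mathrm{sc}(t\mapsto f(\mathbf x_0+t\mathbf v),\mathbb R)$ over all lines and all weighted $l_1$ networks with $n$ templates.

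For comparison, the other settings with $p\in\{1,2\}$ behave as follows:

- *Linear or unweighted $l_2$ similarity:* on a line, $f$ is a positive function times a combination of $n$ exponentials, so it has at most $n-1$ sign changes.
- *Weighted $l_2$ similarity:* a nonzero combination of $n$ Gaussians with distinct variances has at most $2n-2$ zeros [7]. By perturbation, $f$ has at most $2n-2$ sign changes on any line.
- *Unweighted $l_1$ similarity:* there are at most $n-1$ sign changes when $d=1$ [6], and $O(nd^2)$ in general (thm. 1 below).
- *Weighted $l_1$ similarity with a hard maximum ($\xi\to+\infty$):* the decision is read off an envelope of $O(nd)$ segments, so it changes $O(nd\,\alpha(nd))$ times [10].

In fixed dimension, therefore, the growth in eqn. 1 is lost if we remove the weights, replace $l_1$ by $l_2$, or make the maximum hard.

## 3 Weighted $l_1$ similarity and exponential sums

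### 3.1 An upper bound

Along a line, each term of eqn. 2 is piecewise exponential with at most $d$ breakpoints, which we call knots. Crossing a knot changes just one term. The operator $\frac{d}{dt}-\lambda$ removes the exponent $\lambda$, and by Rolle's theorem it loses at most one sign change on an interval without knots. A product of such operators thus makes neighboring pieces identical. Merging the pieces along a balanced binary tree gives the following (proof in app. A):

**Theorem 1.** *Consider a weighted $l_1$ network on $\mathbb R^d$ with $n$ templates and at most $q$ distinct weight vectors, and put $k=\min\{n,2^dq\}$. Along any line, its number of sign changes is at most:*

$$2(nd+1)\lceil\log_2k\rceil+2nd+k$$

Taking $q=n$ gives the upper bound in eqn. 1.

### 3.2 A lower bound: copy → cancel → split

For the lower bound we use a simpler family. A *one-sided sum* with $n$ terms is a function of the form:

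$$F(t)=\sum_{l=1}^n a_l\,e^{\lambda_lt}\,\mathbb 1[t>z_l],\qquad a_l,\lambda_l,z_l\in\mathbb R \tag{3}$$

Let $T(n)$ be the maximal number of sign changes of such a function. Since $F$ is left-continuous, witnesses can always be taken away from the knots $z_l$.

We enlarge a given $F$ in three steps:

- *Copy.* Place $K-1$ translates of $F$ one after another, each much larger than its predecessors, so that all of them keep their sign changes.
- *Cancel.* Translation does not change exponents. Hence only $n$ further terms are needed to make the sum vanish to the right of the last copy.
- *Split.* Each exponent now occurs $K$ times. Separate these occurrences slightly and adjust the coefficients. The existing sign changes survive, and in the region where the sum was zero we can create $(K-1)n-1$ new ones.

The outcome is stated below (proof in app. B):

**Theorem 2.** *For all integers $n\ge1$ and $K\ge3$:*

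$$T(Kn)\;\ge\;(K-1)\big(T(n)+n\big)-1 \tag{4}$$

*Consequently, $T(n)\ge(1-o(1))\,n\ln n/\ln\ln n$.*

In terms of sign changes per term, a round gains about one and loses a fraction $1/K$. The gains therefore accumulate for on the order of $K$ rounds. Parameter counting is no obstacle, because the copies share one tuning, and the next round uses the parameters again at a finer scale. For example, four rounds with $K=10$ give $T(10^4)\ge30131$, which already exceeds the number of parameters.

### 3.3 From one-sided sums to networks

Relative to a common steep exponential, a narrow Laplace kernel is negligible on one side of its center and is an exponential on the other. Its exponent is set by the deviation of its weight from the common rate. This transfers thm. 2 to SimNets (proof in app. C):

**Theorem 3.** *For all $n,d\ge1$, $0<\xi<\infty$ and $\delta>0$, there is a weighted $l_1$ network on $\mathbb R^d$ with $n$ templates and all weights in $[1,1+\delta]$, which has at least $\max\{1,\lfloor d/2\rfloor\}\cdot T(n)$ sign changes along some line.*

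Thms. 1–3 establish eqn. 1. They also tell us how many templates the weights are worth. Fix $d$, and label the witnesses in thm. 3 by the network's decisions. By sec. 2, any network with linear, unweighted $l_1$ or weighted $l_2$ similarity that classifies these points correctly, without ties, needs $\Omega(n\log n/\log\log n)$ templates. Conversely, a labeling of collinear points with $s$ alternations is realized by a polynomial of degree $s$ in $e^t$, hence by $s+1$ linear templates. On collinear data the saving is therefore never more than a factor $O(\log n)$.

## 4 Other settings – quantized weights and sigmoid units

Suppose that $d=1$ and the weights take at most $q\le n$ values. Thm. 1 bounds the number of sign changes by $O(n\log 2q)$. In the other direction, the copy step of app. B places $\lfloor n/q\rfloor$ translates of an optimal $q$-term sum without introducing new exponents, and the transfer of app. C uses one weight per exponent. This gives $\lfloor n/q\rfloor T(q)=\Omega(n\log q/\log\log q)$ sign changes for large $q$. The gain per template is thus nearly proportional to the number of bits that index a weight.

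The transfer uses only the tails of the kernel, so it applies more widely (proof in app. C):

**Theorem 4.** *Let $\kappa:\mathbb R\to\mathbb R$ satisfy $e^s\kappa(s)\to1$ as $s\to+\infty$, and $e^s\kappa(s)\to0$ as $s\to-\infty$. For all $n\ge1$ and $\delta>0$, some function $\sum_{l=1}^n a_l\,\kappa(u_l(t-z_l))$ with $u_l\in[1,1+\delta]$ has at least $T(n)$ sign changes.*

The hypothesis holds for $e^{-|s|}$, for $1/(1+e^s)$ and for $\ln(1+e^{-s})$. A network with one input and one hidden layer of $n$ logistic or softplus units can therefore change sign $(1-o(1))\,n\ln n/\ln\ln n$ times. Since $1-\tanh(s/2)=2/(1+e^s)$, so can a tanh network with an output bias. A ReLU network of the same shape has at most $n+1$ linear pieces.

## 5 Discussion

We showed that the number of decision changes of a weighted $l_1$ SimNet along a line can reach $nd(\log n)^{1-o(1)}$, and is at most $O(nd\log n)$. In particular, the linear bound for Gaussians of different widths has no analogue for Laplace kernels. Arbitrarily small differences between the weights suffice to break it.

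These results concern what the networks can represent. The construction relies on very precise cancellations and gives no useful classification margin, so we do not offer it as an explanation of the experiments in [1].

Two questions remain open. The first is the factor $\log\log n$ in eqn. 1, which we have not been able to remove. In our construction it comes from the cancelling terms: they take a fraction $1/K$ of each round, forcing $K$ to grow with the number of rounds. The second is the behavior of orders $p\notin\{1,2\}$, to which our proofs do not apply.

## A Proof of theorem 1

An *exponential sum* is a finite real combination of functions $e^{\lambda t}$ with $\lambda\in\mathbb R$. We write $D=\frac{d}{dt}$. The theorem follows from a bound for functions pieced together from such sums.

**Lemma 1.** *Let $f_0,\dots,f_m$ be exponential sums with at most $k$ exponents each, such that every difference $f_j-f_{j-1}$ has at most $r$ exponents. Let $-\infty=z_0<z_1\le\dots\le z_m<z_{m+1}=\infty$, and let $f=f_j$ on $(z_j,z_{j+1})$. Then:*

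$$\mathrm{sc}\big(f,\mathbb R\setminus\{z_1,\dots,z_m\}\big)\le r(m+1)\lceil\log_2k\rceil+2m+k$$

*Proof.* Let $g$ be differentiable on an interval $I$. Applying the mean value theorem to $e^{-\lambda t}g(t)$ between consecutive witnesses gives the classical inequality:

$$\mathrm{sc}(g,I)\le\mathrm{sc}\big((D-\lambda)g,I\big)+1 \tag{5}$$

In particular, an exponential sum with at most $k$ exponents has at most $k-1$ sign changes.

For $1\le e\le m$, let $L_e$ be the product of the operators $D-\lambda$ over the exponents of $f_e-f_{e-1}$. These operators commute, have order at most $r$, and satisfy $L_ef_e=L_ef_{e-1}$. For a range of indexes $B=\{i,\dots,j\}$, define:

$$L_B=\prod_{i<e\le j}L_e,\qquad g_B=L_Bf_i=\dots=L_Bf_j,\qquad I_B=(z_i,z_{j+1}),\qquad s(B)=\mathrm{sc}(g_B,I_B)$$

The sum $g_B$ has at most $k$ exponents, so $s(B)\le k-1$.

Suppose $B$ is divided into consecutive ranges $B'$ and $B''$. Then $g_B$ is obtained from $g_{B'}$ by applying $|B''|$ of the operators $L_e$. By eqn. 5:

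$$s(B')\le\mathrm{sc}(g_B,I_{B'})+r|B''|$$

The same holds with $B'$ and $B''$ exchanged. As $I_{B'}$ and $I_{B''}$ are disjoint subintervals of $I_B$, adding the two inequalities gives:

$$s(B')+s(B'')\le s(B)+r|B|$$

Let $h=\lceil\log_2k\rceil$. If $|B|\le2^h$, repeated halving yields:

$$\sum_{j\in B}s(\{j\})\le k-1+rh|B|$$

Partition $\{0,\dots,m\}$ into at most $m/k+1$ such ranges. Summing over them:

$$\sum_{j=0}^m\mathrm{sc}\big(f_j,(z_j,z_{j+1})\big)\le m+k+rh(m+1)$$

Finally, in any sequence of witnesses for $f$, at most $m$ consecutive pairs lie in different intervals. ∎

With $r=1$ and $m=k=n$, the lemma shows in particular that $T(n)$ is finite.

*Proof of theorem 1.* On the line $\mathbf x_0+t\mathbf v$, each of the $nd$ expressions $|x_i-z_{l,i}|$ has at most one knot. List the $m\le nd$ knots in order, with repetitions, and pass coinciding knots one at a time. Passing a knot replaces one exponential in eqn. 2 by another, so we may take $r=2$. Each piece has at most $n$ exponents. Each exponent has the form $\xi\sum_i\pm u_{l,i}v_i$, so there are also at most $2^dq$ of them. Since $f$ is continuous, witnesses can be moved off the knots, and lemma 1 applies. ∎

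## B Proof of theorem 2

We begin with a definition and two lemmas, which carry out the split step.

**Definition 1.** *A sequence $w_1,\dots,w_K$ of real numbers is* balanced *if its sum is zero and its partial sums $s_v=w_1+\dots+w_v$, $1\le v\le K-1$, are nonzero and alternate in sign.*

**Lemma 2.** *If $K\ge3$ and $w_1,\dots,w_K$ is balanced, there are $\theta_1<\dots<\theta_K$ such that $\sum_vw_v\theta_v^i=0$ for $0\le i\le K-2$.*

The proof adapts the classical variational argument for polynomials of least $L_1$ deviation.

*Proof.* For $0=\theta_1\le\theta_2\le\dots\le\theta_K=1$, let $\sigma$ be the step function equal to $s_v$ on $(\theta_v,\theta_{v+1})$, and let $P(y)=\prod_{v=2}^{K-1}(y-\theta_v)$. Both functions alternate in sign with $v$. Negating $w$ if necessary, we may assume $\sigma P\ge0$. Define:

$$\Phi(\theta)=\int_0^1|\sigma P|\,dy=\sum_{v=1}^{K-1}s_v\int_{\theta_v}^{\theta_{v+1}}P(y)\,dy$$

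This is a polynomial in $\theta_2,\dots,\theta_{K-1}$, so it attains a minimum on the compact set of ordered nodes. We claim that the nodes of a minimizer are distinct.

Suppose two or more nodes equal $y_0\in(0,1)$, and write $P=(y-y_0)^2R$. Move the first of them to $y_0-\eta$ and the last to $y_0+\eta$, so that $P$ becomes $((y-y_0)^2-\eta^2)R$. Outside $(y_0-\eta,y_0+\eta)$, the function $\sigma$ is unchanged and the integrand decreases by $\eta^2|\sigma R|$. Inside, both the old and the new integrands are $O(\eta^2)$. Hence $\Phi$ changes by $-\eta^2\int_0^1|\sigma R|+O(\eta^3)$, which is negative for small $\eta>0$.

Suppose instead that $\theta_2=0$, and write $P=yR$. Moving the last node that equals $0$ to $\eta$ changes $\Phi$ by $-\eta\int_0^1|\sigma R|+O(\eta^2)$, which is again negative. The case $\theta_{K-1}=1$ is symmetric. This proves the claim.

The partial derivatives of $\Phi$ therefore vanish at a minimizer. Since $P(\theta_j)=0$, the moving endpoints contribute nothing to them, and we get:

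$$\int_0^1\sigma(y)\,\frac{P(y)}{y-\theta_j}\,dy=0,\qquad j=2,\dots,K-1$$

The polynomials $P(y)/(y-\theta_j)$ span all polynomials of degree at most $K-3$. So for any polynomial $g$ of degree at most $K-2$:

$$0=\int_0^1\sigma g'\,dy=\sum_{v=1}^{K-1}s_v\big(g(\theta_{v+1})-g(\theta_v)\big)=-\sum_{v=1}^Kw_v\,g(\theta_v)$$

Taking $g(y)=y^i$ completes the proof. ∎

**Lemma 3.** *Let $K\ge3$, let $w_1,\dots,w_K$ be balanced, and let $\pi$ be a polynomial of degree at most $K-2$. There are numbers $\theta_v$ and coefficients $w_v(\epsilon)$ such that as $\epsilon\to0^+$, we have $w_v(\epsilon)\to w_v$ and, for every $t$:*

$$\epsilon^{-(K-3/2)}\sum_{v=1}^Kw_v(\epsilon)\,e^{\epsilon\theta_vt}\longrightarrow\pi(t)$$

*Proof.* Take the nodes of lemma 2, so that $\sum_vw_ve^{\epsilon\theta_vt}=O(\epsilon^{K-1})$. The nodes are distinct, so for each $0\le j\le K-2$ we can solve the Vandermonde system:

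$$\sum_v\beta_{j,v}\theta_v^i=j!\cdot\mathbb 1[i=j],\qquad 0\le i\le K-1$$

Then $\sum_v\beta_{j,v}e^{\epsilon\theta_vt}=\epsilon^jt^j+O(\epsilon^{j+1})$. Writing $\pi(t)=\sum_j\pi_jt^j$, set:

$$w_v(\epsilon)=w_v+\sum_{j=0}^{K-2}\pi_j\,\epsilon^{K-3/2-j}\,\beta_{j,v}$$

All powers of $\epsilon$ here are positive, so $w_v(\epsilon)\to w_v$. Moreover:

$$\sum_vw_v(\epsilon)\,e^{\epsilon\theta_vt}=O(\epsilon^{K-1})+\epsilon^{K-3/2}\big(\pi(t)+O(\epsilon)\big)$$

Dividing by $\epsilon^{K-3/2}$ gives the result. ∎

*Proof of theorem 2.* Let $F$ be as in eqn. 3 with $T(n)$ sign changes, and fix witnesses away from its knots (none are needed if $T(n)=0$). After a small perturbation, we may assume that all $a_l$ are nonzero and all $\lambda_l$ are distinct. After a translation, we may assume that the knots and witnesses lie in an interval $(0,\tau)$.

*Copy.* For $v=1,\dots,K-1$, let $F_v(t)=c_vF(t-v\tau)$. Its $l$'th term has exponent $\lambda_l$, knot $z_l+v\tau$ and coefficient:

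$$w_{l,v}=c_v\,a_l\,e^{-\lambda_lv\tau}$$

Choose $c_1,c_2,\dots$ in turn, with $c_v$ of sign $(-1)^v$ and so large in absolute value that:

- $|F_v|>|F_1+\dots+F_{v-1}|$ at every witness of $F$ translated by $v\tau$;
- $|w_{l,v}|>|w_{l,1}+\dots+w_{l,v-1}|$ for every $l$.

All later copies vanish on $(v\tau,(v+1)\tau)$. By the first condition, $F_1+\dots+F_{K-1}$ has at least $T(n)$ sign changes on each of these $K-1$ intervals.

*Cancel.* For each $l$, add a term with exponent $\lambda_l$, knot $K\tau$ and coefficient $w_{l,K}=-\sum_{v<K}w_{l,v}$. The resulting one-sided sum $G$ has $Kn$ terms. It has at least $(K-1)T(n)$ sign changes on $(-\infty,K\tau)$, and vanishes on $(K\tau,\infty)$. By the second condition, the partial sum $w_{l,1}+\dots+w_{l,v}$ has the sign of $(-1)^va_l$ for $v<K$. Each sequence $w_{l,1},\dots,w_{l,K}$ is therefore balanced.

*Split.* The $N=(K-1)n$ functions $t^je^{\lambda_lt}$, with $0\le j\le K-2$ and $1\le l\le n$, are linearly independent on $(K\tau,\infty)$. Hence there are $N$ points in this interval at which their combinations can take arbitrary values. Prescribing alternating values, we obtain a function:

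$$H(t)=\sum_{l=1}^n\pi_l(t)\,e^{\lambda_lt},\qquad\deg\pi_l\le K-2$$

with at least $N-1$ sign changes on $(K\tau,\infty)$.

For each $l$, apply lemma 3 to $w_{l,1},\dots,w_{l,K}$ and $\pi_l$. Define $G_\epsilon$ by keeping all knots of $G$ and making the replacement:

$$w_{l,v}\,e^{\lambda_lt}\quad\longmapsto\quad w_{l,v}(\epsilon)\,e^{(\lambda_l+\epsilon\theta_{l,v})t}$$

As $\epsilon\to0^+$, we have $G_\epsilon\to G$ pointwise on $\mathbb R$, and $\epsilon^{-(K-3/2)}G_\epsilon\to H$ pointwise on $(K\tau,\infty)$. For small $\epsilon$, the function $G_\epsilon$ thus agrees in sign with $G$ at the witnesses to the left of $K\tau$, and with $H$ at those to the right. It has $Kn$ terms and at least $(K-1)T(n)+(K-1)n-1$ sign changes. This proves eqn. 4.

*Iteration.* For $j\ge1$ we have $(K-1)K^j-1\ge(K-1)^{j+1}$, so eqn. 4 gives:

$$T(K^{j+1})\ge(K-1)\,T(K^j)+(K-1)^{j+1}$$

Starting from $T(K)\ge0$, induction yields $T(K^J)\ge(J-1)(K-1)^J$.

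For large $n$, take $J=\lfloor\ln n/\ln\ln n\rfloor$ and $K=\lfloor n^{1/J}\rfloor$. Then $K^J\le n$ and $n^{1/J}\ge\ln n$. By Bernoulli's inequality:

$$(K-1)^J\ge\big(n^{1/J}-2\big)^J\ge n\Big(1-\frac{2}{\ln n}\Big)^J\ge n\Big(1-\frac2{\ln\ln n}\Big)$$

Since $T$ is nondecreasing, we conclude that:

$$T(n)\ge n\Big(\frac{\ln n}{\ln\ln n}-2\Big)\Big(1-\frac2{\ln\ln n}\Big)$$

which is the stated bound. ∎

## C Proofs of theorems 3 and 4

Throughout, $F$ is a one-sided sum as in eqn. 3 with $T(n)$ sign changes. Its knots and witnesses lie in $(0,\tau)$, and no witness is a knot.

*Proof of theorem 4.* Put $\psi(s)=e^s\kappa(s)$, and $u_l=U-\lambda_l$ for a large number $U$. Then:

$$e^{Ut}\sum_{l=1}^na_le^{-u_lz_l}\,\kappa\big(u_l(t-z_l)\big)=\sum_{l=1}^na_le^{\lambda_lt}\,\psi\big(u_l(t-z_l)\big)$$

As $U\to\infty$, the right-hand side tends to $F(t)$ at every witness. For large $U$, the sum on the left therefore has at least $T(n)$ sign changes. Since $\max_lu_l/\min_lu_l\to1$, rescaling $t$ and the centers by $\min_lu_l$ brings all weights into $[1,1+\delta]$. ∎

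*Proof of theorem 3.* Rescaling the input and the templates reduces the claim to $\xi=1$. For $d=1$ it is then thm. 4 with $\kappa(s)=e^{-|s|}$.

For $d\ge2$, we use each pair of coordinates to produce one copy of the sign pattern of $F$. Define $y_l$ by:

$$(U-\lambda_l)z_l+(U+\lambda_l)y_l=2U\tau$$

As $U\to\infty$ we have $y_l\to2\tau-z_l$, so $y_l\in(\tau,2\tau)$ for large $U$. Let:

$$g_l(t)=\tfrac12(U-\lambda_l)\,|t-z_l|+\tfrac12(U+\lambda_l)\,|t-y_l|$$

Outside $(0,2\tau)$ we have $g_l(t)=U|t-\tau|$, which does not depend on $l$. On $(0,\tau)$ we have, for a constant $C_l=C_l(U)$:

$$g_l(t)=C_l-\lambda_lt+(U-\lambda_l)\max\{z_l-t,0\}$$

Hence $\sum_la_le^{C_l-g_l(t)}\to F(t)$ at every witness, and for large $U$ this sum has at least $T(n)$ sign changes on $(0,\tau)$. Now consider:

$$f(t)=\sum_{l=1}^na_le^{C_l}\exp\Big\{-\sum_{j=0}^{\lfloor d/2\rfloor-1}g_l(t-2j\tau)\Big\}$$

On the interval $(2j\tau,(2j+1)\tau)$, the inner summands other than the $j$'th contribute a positive factor common to all $l$. So $f$ has at least $T(n)$ sign changes on each of these $\lfloor d/2\rfloor$ disjoint intervals.

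The function $f$ is the restriction to the line $t\mapsto(t,\dots,t)$ of a weighted $l_1$ network with $2\lfloor d/2\rfloor$ coordinates. If $d$ is odd, give every template the entry $0$ and the weight $U/2$ in the last coordinate. This adds another common positive factor. All weights equal $U/2+O(1)$, so for large $U$ a final rescaling places them in $[1,1+\delta]$. ∎
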